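# Independent stick-breaking singles out the Pitman–Yor process on the lopsided tree, but not on the balanced tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pitman–Yor process has an explicit Gibbs-type clustering rule and a stick-breaking construction with independent splitting variables. Pitman showed that essentially no other prior has independent splitting variables when its weights are listed in size-biased order. We ask what happens when neither the order of the weights nor the tree of stick breaks is prescribed, and find that the answer depends on the tree. On the usual lopsided tree, no ordering gives a new example: Pitman–Yor is the only one among Gibbs-type priors with infinitely many atoms, and among two broad classes of normalized completely random measures. On the infinite balanced tree the characterization fails. For each index $\alpha\in(0,1)$, independent beta splits generate exactly an infinite-dimensional family of Gibbs-type priors. This family is dense in total variation among those with an absolutely continuous mixing law. If splits may equal 0 or 1, the normalized inverse Gaussian process has a balanced representation with independent splits but still no lopsided one.

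*Keywords:* Discrete random measure, Gibbs-type prior, Pólya tree, Poisson–Kingman partition, fragmentation.

## 1 Introduction

A discrete prior for a mixture model can be tractable in two ways. Its weights may come from independent stick breaks, so that updating them reduces to separate binary problems. Or the partition it induces on a sample may have an explicit law, as it does for Gibbs-type priors (Gnedin and Pitman, 2006; De Blasi et al., 2015) and normalized completely random measures (Regazzini et al., 2003). The Pitman–Yor process, which includes the Dirichlet process, is tractable in both ways. The known stick-breaking constructions for other members of these classes use dependent splitting variables (Favaro et al., 2012, 2016; James, 2013; Cerquetti, 2026).

The usual explanation is a theorem of Pitman (1996a): a sequence of positive weights with independent splitting variables is invariant under size-biased permutation only in the Pitman–Yor case. But a prior does not depend on the order in which its weights are generated. Nor must they be generated one at a time. Horiguchi, Chan and Ma (2025) regard ordinary stick-breaking as one choice of binary tree, the *lopsided* tree, and advocate the *balanced* tree, on which every piece is broken again. They note that available techniques do not connect independent splits with other constructions once size-biased invariance is dropped. They leave open how to specify an infinite balanced tree, and whether it can have the explicit predictive structure of a Gibbs-type prior.

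Is Pitman–Yor, then, the only prior that is tractable in both ways? On the lopsided tree it is, within the classes considered here. Theorem 1 removes the size-biased order from the characterization and needs independence only at the first break.

On the balanced tree it is not. Theorem 2 shows that a dense family of Gibbs-type priors arises exactly from independent beta splits, that is, from the atoms of a Pólya tree. Theorem 3 separates the two trees for the normalized generalized gamma process itself when splits may equal 0 or 1.

The two main proofs use different ideas. For the lopsided tree we condition all but finitely many weights to be negligible, which turns independence into a rigid functional equation. For the balanced tree we solve a convolution equation that writes the prior as a Dirichlet process whose atoms are broken further, independently, according to a second law. We then write that second law as a countable mixture of simpler ones. A Dirichlet process converts such a mixture into beta splits, and so the construction can be iterated.

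We close by describing the nearest earlier work. Gnedin, Haulk and Pitman (2010) weakened Pitman's independence assumption to the first break, and Gil-Leyva et al. (2026) weakened it to Markov dependence under mild conditions. Both keep the size-biased order. Theorem 1 drops that order and instead restricts the class of priors. Pitman and Yor (1997, Proposition 22) obtained their process by breaking the atoms of a Dirichlet process, and Lemma 3 below extends that identity to other Gibbs-type laws. Ho, James and Lau (2022) study a different fragmentation problem, in which a Gibbs partition is broken according to a given Poisson–Dirichlet law. Pólya trees were developed by Ferguson (1974), Lavine (1992) and Mauldin et al. (1992).

## 2 Tree representations of discrete priors

Consider priors $\sum_i P_i\delta_{Y_i}$ whose atoms $Y_i$ are i.i.d. from a diffuse base measure and independent of the weights. We identify such a prior with the law of its ranked weights. This is a law on the set $\Delta$ of nonincreasing nonnegative sequences with sum one. We give $\Delta$ the $\ell^1$ topology, which on $\Delta$ agrees with the $\ell^\infty$ topology. For collections of nonnegative numbers, $|x|$ denotes the sum and $x\cup x'$ the ranked union.

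### 2.1 Lopsided and balanced representations

On the lopsided tree, splitting variables $V_1,V_2,\ldots$ give the weights $V_j\prod_{l<j}(1-V_l)$.

On the infinite balanced tree there is a splitting variable $V_\varepsilon$ for every finite binary string $\varepsilon$, and
$$W_\emptyset=1,\qquad W_{\varepsilon0}=W_\varepsilon V_\varepsilon,\qquad W_{\varepsilon1}=W_\varepsilon(1-V_\varepsilon).$$
These are the cylinder masses of a random probability measure on the set $\{0,1\}^{\mathbb N}$ of infinite paths. The weights are the masses of its atoms.

**Definition 1.** A *lopsided* or *balanced representation* of a law $Q$ on $\Delta$ is a family of mutually independent $[0,1]$-valued splitting variables on that tree whose weights sum to one almost surely and, once ranked, have law $Q$. It is *strict* if all splitting variables lie in $(0,1)$ almost surely. We call $Q$ a *Pólya law* if it has a balanced representation with $V_\varepsilon\sim\mathrm{Beta}(a_\varepsilon,b_\varepsilon)$ for nonrandom $a_\varepsilon,b_\varepsilon\in(0,\infty)$.

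The splits of a Pólya law are tail-free and have full support, as Horiguchi et al. require.

### 2.2 Gibbs-type priors and normalized random measures

Let $\rho$ be a density on $(0,\infty)$ with $\int\rho=\infty$ and $\int(1\wedge x)\rho(x)\,dx<\infty$. Let $N$ be a Poisson process with intensity $\rho$, let $\mathbf P$ be its law, and put $T=|N|$. For $h\ge0$ with $Eh(T)=1$, write $\mathrm{PK}(\rho,h)$ for the law of $N/T$ under $h(T)\mathbf P$. The case $h=1$ is a homogeneous normalized completely random measure.

A prior is of *Gibbs type* with index $\alpha$ if a sample of size $n$ forms a given partition with block sizes $n_1,\ldots,n_m$ with probability $v_{n,m}\prod_i(1-\alpha)_{n_i-1}$. We consider only priors with infinitely many positive weights. By Gnedin and Pitman (2006) these are of two kinds.

* For $\alpha=0$ they are the mixtures over $\theta>0$ of the Dirichlet process laws $\mathrm{PD}(0,\theta)$.
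* For $0<\alpha<1$ they are the mixtures over $t$ of the laws of $N/T$ given $T=t$, with $\rho=\rho_\alpha$ and $\rho_\alpha(x)=\alpha x^{-1-\alpha}$.

In the second case, given $T=t$, a size-biased point of $N$ has a density, and the number of points above $s$ is asymptotic to $s^{-\alpha}$ as $s\to0$ (Pitman, 2003). The stable density is continuous and positive, so the absolutely continuous mixing laws give exactly the laws $\mathrm{PK}(\rho_\alpha,h)$.

The choice $h\propto t^{-\theta}$, $\theta>-\alpha$, is the Pitman–Yor law $\mathrm{PD}(\alpha,\theta)$. Its usual lopsided representation has $V_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$. The choice $h\propto e^{-\tau t}$, $\tau>0$, is the normalized generalized gamma law, which for $\alpha=1/2$ is the normalized inverse Gaussian law.

## 3 Impact of the tree on which priors can be represented

All proofs are in the Supplementary Material.

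### 3.1 The lopsided tree

**Theorem 1.** *Let $Q$ be one of the following:*

*(a) a Gibbs-type law with infinitely many positive weights;*

*(b) $\mathrm{PK}(\rho,1)$, where $\int_x^\infty\rho$ is regularly varying at $0$ with index $-\alpha\in(-1,0)$;*

*(c) $\mathrm{PK}(\rho,1)$, where $\kappa(x)=x\rho(x)$ is continuous, $\kappa(x)=\theta+O(x)$ as $x\to0$, and $\kappa(x)\le\theta e^{-bx}$, for some $\theta,b>0$.*

*Suppose that $\{V\}\cup(1-V)P'$ has law $Q$, where $V\in(0,1)$ and $P'\in\Delta$ are independent. Then, for some $\alpha\in[0,1)$ and $\theta>-\alpha$,*
$$Q=\mathrm{PD}(\alpha,\theta),\qquad V\sim\mathrm{Beta}(1-\alpha,\theta+\alpha),\qquad P'\sim\mathrm{PD}(\alpha,\theta+\alpha).$$

Nothing is assumed about how $V$ is selected from among the weights. Applying the theorem at each break in turn gives the following.

**Corollary 1.1.** *A law as in Theorem 1 has a strict lopsided representation if and only if it is a Pitman–Yor law. The usual representation is then the only strict one.*

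Strictness is needed. In the usual representation, let $V_1$ be replaced by $0$ with probability $1/2$. The result is an equal mixture of $\mathrm{PD}(\alpha,\theta)$ and $\mathrm{PD}(\alpha,\theta+\alpha)$, which is of Gibbs type.

### 3.2 The balanced tree with beta splits

Call $k:(0,\infty)\to(0,\infty)$ *admissible* if $\inf k>0$ and the function $s\mapsto k(e^s)$ and its first three derivatives are bounded and continuous.

**Theorem 2.** *Let $0<\alpha<1$ and let $k$ be admissible. There is $\theta_0>0$, depending only on $\alpha$, a positive lower bound for $k$, and the four bounds above, such that the Gibbs-type law*
$$\mathrm{PK}(\rho_\alpha,h),\qquad h(t)\propto t^{-\theta}k(t),$$
*is a Pólya law for every $\theta\in(0,\theta_0)$.*

Unless $k$ is constant, this law is not Pitman–Yor, so by Corollary 1.1 it has no strict lopsided representation. No smallness condition is placed on the variation of $k$. Consequently these laws nearly fill the Gibbs class.

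**Corollary 2.1.** *Let $Q=\mathrm{PK}(\rho_\alpha,h)$ with $0<\alpha<1$.*

*(a) $Q$ is a limit in total variation of Pólya laws that are themselves of Gibbs type with index $\alpha$.*

*(b) If $h>0$, then for each $n$ one such Pólya law gives the partition of a sample of size $n$ exactly the same distribution as $Q$ does.*

Part (a) concerns the whole weight sequence, so its error bound is uniform in the sample size. Part (b) shows that, at any fixed sample size, a balanced tree with independent beta splits can reproduce the posterior clustering of a normalized inverse Gaussian mixture exactly.

### 3.3 Splits that may equal 0 or 1

**Theorem 3.** *(a) If $\rho$ and $h$ are finite and lower semicontinuous, then $\mathrm{PK}(\rho,h)$ has a balanced representation in which each splitting variable is Bernoulli or uniform on an interval.*

*(b) A normalized generalized gamma law with $0<\alpha<1$ and $\tau>0$ has no lopsided representation, strict or not.*

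Part (a) is much easier than Theorem 2. A Bernoulli split sends all the mass into one subtree, so the position in the tree can record a latent state. Beta splits always send mass into both subtrees, and the proof of Theorem 2 has to account for that mass exactly.

## 4 Discussion

Independent splits and a Gibbs-type predictive rule are compatible far beyond the Pitman–Yor family. What prevents this in ordinary stick-breaking is that the first break produces a finished weight. Theorem 1 shows that this one feature already forces the Pitman–Yor law.

The results have limits. Theorem 2 is an existence theorem: its beta parameters come from a recursive approximation, and we do not claim that they give an efficient sampler. It also does not classify all Gibbs-type Pólya laws. In particular, we do not know whether the normalized generalized gamma law is itself a Pólya law. Finally, Theorem 1 covers normalized random measures only under the stated conditions on the Lévy density.

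## References

Cerquetti, A. (2026). On two overlooked stick-breaking constructions of the normalized inverse Gaussian process. arXiv:2606.19306.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* 37.

Favaro, S., Lijoi, A., Nava, C., Nipoti, B., Prünster, I. and Teh, Y. W. (2016). On the stick-breaking representation for homogeneous NRMIs. *Bayesian Anal.* 11.

Favaro, S., Lijoi, A. and Prünster, I. (2012). On the stick-breaking representation of normalized inverse Gaussian priors. *Biometrika* 99.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* 2.

Gil-Leyva, M. F., Lijoi, A., Mena, R. H. and Prünster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

Gnedin, A., Haulk, C. and Pitman, J. (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics*. arXiv:0909.3642.

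Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138.

Ho, M.-W., James, L. F. and Lau, J. W. (2022). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. arXiv:2211.11223.

Horiguchi, A., Chan, C. and Ma, L. (2025). A tree perspective on stick-breaking models in covariate-dependent mixtures. *Bayesian Anal.* arXiv:2208.02806.

James, L. F. (2013). Stick-breaking PG$(\alpha,\zeta)$-generalized gamma processes. arXiv:1308.6570.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lavine, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* 20.

Mauldin, R. D., Sudderth, W. D. and Williams, S. C. (1992). Polya trees and random distributions. *Ann. Statist.* 20.

Pitman, J. (1996a). Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.* 28.

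Pitman, J. (1996b). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*. IMS.

Pitman, J. (2003). Poisson–Kingman partitions. In *Science and Statistics*. IMS. arXiv:math/0210396.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.

Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* 31.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

---

# SUPPLEMENTARY MATERIAL

## 5 Proofs

We use Mecke's formula (Last and Penrose, 2017, Chapter 4):
$$E\sum_{x\in N}F(x,N\setminus x)=\int EF(x,N)\,\rho(x)\,dx,\qquad F\ge0.$$
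By iteration, a statement that holds for $\mathbf P$-almost every configuration also holds for $x\cup n$, for $\rho^{\otimes m}\otimes\mathbf P$-almost every $(x,n)$. The letter $C$ denotes constants that may change between occurrences.

### 5.1 Proof of Theorem 1

We begin with case (a) for $\alpha>0$ and case (b). For later use we allow $\pi_0=\Pr(V=0)\in[0,1)$ until the end of Lemma 1.

Write $P=\{V\}\cup(1-V)P'$ and $\kappa(x)=x\rho(x)$. The total mass is a function of the ranked weights, because
$$T^{-\alpha}=\lim_{s\to0}\ \#\{i:P_i>s\}\Big/\int_s^\infty\rho\qquad\text{almost surely}.$$
We may therefore define $N=TP$. The same limit computed from $P'$ is $\{T(1-V)\}^{-\alpha}$, so $N'=T(1-V)P'$ is a function of $P'$. With $R=V/(1-V)$ we obtain
$$N=N'\cup\{R|N'|\},\qquad R\text{ independent of }N'.\tag{1}$$

In case (a) with $\pi_0=0$, the mixing law is automatically absolutely continuous. Indeed, given $T$, a size-biased point has a density. Every point has a positive chance of being that pick, so the deleted point $TV$ also has a density given $T$. Hence $|N'|$ has a density, and by independence so does $T=(1+R)|N'|$.

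We may thus assume that $N$ has law $h(T)\mathbf P$, with either $\rho=\rho_\alpha$ or $h=1$. In both cases $h$ and $\kappa$ are locally integrable on $(0,\infty)$. For a vector $x$, let $x_{-i}$ denote $x$ without its $i$th entry.

**Lemma 1.** *On $(0,\infty)$ the law of $R$ has a density, written $u(r)/r$. There are $0<r_0<r_1$ and functions $g_m$ on $(0,\infty)^m$ with*
$$0\le g_m(x)\le\bar G(|x|)\prod_i\kappa(x_i),\qquad\bar G(t)=C\int_{r_0t}^{r_1t}\rho(y)h(t+y)\,dy,$$
*such that for every $m\ge2$ and Lebesgue-almost every $x\in(0,\infty)^m$,*
$$h(|x|)\prod_{i=1}^m\kappa(x_i)=\pi_0\,g_m(x)+\sum_{i=1}^m u\Big(\frac{x_i}{|x_{-i}|}\Big)\,g_{m-1}(x_{-i}).\tag{2}$$

*Proof.* On $\{R>0\}$, Mecke's formula bounds the law of $(R|N'|,N')$ by the measure $h(y+|n|)\rho(y)\,dy\,\mathbf P(dn)$. By the independence in (1), $R$ has a density on $(0,\infty)$, $N'$ has a $\mathbf P$-density $G$, and
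$$u(y/|n|)\,G(n)\le\kappa(y)\,h(y+|n|)\qquad\text{for almost every }(y,n).\tag{3}$$
Choose $r_0,r_1$ with $\Pr(r_0<R<r_1)>0$. Integrating (3) against $dy/y$ over $[r_0|n|,r_1|n|]$ gives $G(n)\le\bar G(|n|)$. The function $\bar G$ is finite and continuous.

Computing the law of $N$ from (1) and Mecke's formula gives, for $\mathbf P$-almost every $n$,
$$h(|n|)=\pi_0G(n)+\sum_{y\in n}u\Big(\frac{y}{|n|-y}\Big)\frac{G(n\setminus y)}{\kappa(y)}.\tag{4}$$

Let $N_\delta$ be $N$ under $\mathbf P$ conditioned to have no point above $\delta$. It is a Poisson process on $(0,\delta)$ whose law is absolutely continuous with respect to $\mathbf P$. Choose $s_\delta\to0$ so that the event $E_\delta=\{|N_\delta|\le s_\delta\}$ has probability tending to one.

Apply (4) to $x\cup N_\delta$, multiply by $1_{E_\delta}\prod_i\kappa(x_i)$, and take expectations. In the term $y=x_i$ we cancel the factor $\kappa(x_i)$. The resulting identity holds for Lebesgue-almost every $x$, since (3) makes both sides vanish where some $\kappa(x_i)=0$.

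The functions $E[G(x\cup N_\delta);E_\delta]$ are locally bounded, uniformly in small $\delta$. Along a subsequence they converge weak-$*$ on compact sets, for every $m$, to limits bounded by $\bar G(|x|)$. Define $g_m$ as $\prod_i\kappa(x_i)$ times this limit.

Translation and dilation are continuous in $L^1_{\rm loc}$. So, with an error tending to zero in $L^1_{\rm loc}$, we may drop $|N_\delta|$ from the argument of $h$, and from the argument of $u$ in the terms $y=x_i$. By Mecke's formula, for $x$ in a compact set the terms with $y\in N_\delta$ contribute at most
$$C\prod_i\kappa(x_i)\;E\int_0^\delta u\Big(\frac y{|x|+|N_\delta|}\Big)\frac{dy}y\le C\prod_i\kappa(x_i)\,\Pr(0<R\le\delta/|x|).$$
This tends to zero, and (2) follows. ∎

From now on in this subsection $\pi_0=0$.

**Step 1: $\varphi=h\kappa$ is a power function.** For $m=2$ and $\kappa(x)>0$, put $c(x)=g_1(x)/\kappa(x)$. Equation (2) becomes
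$$h(x+y)\kappa(y)-c(x)\,u(y/x)=u(x/y)\,g_1(y)/\kappa(x).\tag{5}$$
Let $e_j(x)$ be the integral of the right side over $y\in[1/j,j]$. Then
$$\int e_j(x)\rho(x)\,dx\le\int_{1/j}^jg_1(y)\,dy<\infty,$$
so $\{e_j>1/j\}$ has finite $\rho$-measure. By regular variation, the $\rho$-measure of $[x,(1+1/j)x]$ tends to infinity as $x\to0$.

Fix $s>0$. We can therefore choose $x_j,x_j'\to0$ with $x_j/x_j'\to s$ such that, at both points, $\kappa>0$, $e_j\le1/j$, and (5) holds for almost every $y$. Then
$$c(x_j)\,u(y/x_j)\to\varphi(y),\qquad c(x_j')\,u(y/x_j')\to\varphi(y)\qquad\text{in }L^1_{\rm loc}(dy).$$
Dilating the first limit gives $c(x_j)u(y/x_j')\to\varphi(sy)$. Since $\varphi$ is not null, comparison with the second limit gives $\varphi(s\,\cdot)=\chi(s)\varphi$ almost everywhere, for some $\chi(s)>0$. The function $\chi$ is continuous and multiplicative. Hence $\chi$ is a power, and $\varphi$ is almost everywhere a multiple of that power.

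In case (a) this gives $h\propto t^{-\theta}$, and $Eh(T)<\infty$ forces $\theta>-\alpha$. In case (b) it gives $\rho\propto\rho_\alpha$. In both cases $Q$ is a Pitman–Yor law.

**Step 2: the laws of $V$ and $P'$.** Now $\rho=\rho_\alpha$, $h\propto t^{-\theta}$ and $\bar G\propto t^{-\theta-\alpha}$. Divide (2) with $m=3$ by its left side. This gives
$$1=\sum_{i=1}^3w(x_i/|x|)\,\psi(x_{-i}),\qquad w(p)=u\Big(\frac p{1-p}\Big)\,p^\alpha(1-p)^{-\theta-\alpha},\tag{6}$$
where $\psi\ge0$ is bounded and $\int_0^{1/2}w(p)p^{-1-\alpha}dp<\infty$. Replace $\psi$ by a weak-$*$ limit point of $L^{-1}\int_0^L\psi(e^s\,\cdot)\,ds$ as $L\to\infty$. This preserves (6) and makes $\psi$ scale invariant.

Take $x=(1-p,\,pv,\,p(1-v))$ and let $p\to0$ outside a null set. Since $p^{-1}\int_0^pw\to0$, equation (6) gives
$$w(1-p)\,\psi(v,1-v)\to1\qquad\text{in }L^1(dv).$$
So $\psi$ is a positive constant, and $w(p_1)+w(p_2)+w(p_3)$ is almost everywhere constant on the simplex. Differentiating in the sense of distributions shows that $w$ is affine. The integrability condition then gives $w(p)\propto p$, which says that $V\sim\mathrm{Beta}(1-\alpha,\theta+\alpha)$.

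The power sums satisfy $\sum_iP_i^n=V^n+(1-V)^n\sum_i(P_i')^n$. By induction on the number of factors, the laws of $P$ and $V$ determine all joint moments of the power sums of $P'$. These moments determine the law of $P'$. It must therefore be the law $\mathrm{PD}(\alpha,\theta+\alpha)$ found in the usual representation.

**Step 3: case (c).** The intensity $\theta e^{-bx}/x$ exceeds $\rho$ by an integrable function. Comparing the two Poisson processes shows that $Q$ has the following density with respect to $\mathrm{PD}(0,\theta)$:
$$H(p)=C\int_0^\infty t^{\theta-1}\prod_i\frac{\kappa(tp_i)}\theta\,dt,\qquad\kappa(0):=\theta.$$
It is bounded and continuous on $\Delta$, and $H(1,0,\ldots)>0$.

Let $p^{(i)}$ be $p$ with its $i$th entry deleted and the rest renormalized. Under $\mathrm{PD}(0,\theta)$, the size-biased representation gives
$$E\sum_iF(P_i,P^{(i)})=\int_0^1EF(v,P)\,\theta(1-v)^{\theta-1}\frac{dv}v.\tag{7}$$
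Arguing as for (3) and (4), $V$ has a density $w(v)\theta(1-v)^{\theta-1}/v$, the law of $P'$ has a bounded density $G$ with respect to $\mathrm{PD}(0,\theta)$, and $H(p)=\sum_iw(p_i)G(p^{(i)})$ almost everywhere.

Let $\delta<1/2$. If $P_1>1-\delta$, then either $V>1-\delta$ and $P^{(1)}=P'$, or $V<\delta$ and $P_1'>1-\delta$. The second alternative has probability $o(\delta^\theta)$, by independence, (7) and the boundedness of $G$. So for measurable $B\subset\Delta$, (7) gives
$$\Pr(V>1-\delta)\Pr(P'\in B)=\delta^\theta\big\{H(1,0,\ldots)\,\mathrm{PD}(0,\theta)(B)+o(1)\big\}.$$
Thus $P'\sim\mathrm{PD}(0,\theta)$, and $H(p)=\sum_iw(p_i)$ almost everywhere.

By iterating (7), this identity holds at $v\cup(1-|v|)p$ for almost every $p$ and almost every $v\in(0,1)^4$ with $|v|<1$. With $p$, $v_1+v_2$ and $v_3+v_4$ fixed, its right side is a function of $v_1$ plus a function of $v_3$. The mixed second difference of $H$ in $(v_1,v_3)$ therefore vanishes. By continuity it also vanishes when $v_1+v_2=v_3+v_4=1/2$ and $v_1,v_3\in\{0,a\}$. That is,
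$$\int_0^\infty t^{\theta-1}\big\{\kappa(ta)\kappa(t/2-ta)-\theta\kappa(t/2)\big\}^2dt=0,\qquad0\le a\le1/2.$$
Hence $\kappa(x)\kappa(y)=\theta\kappa(x+y)$. So $\kappa$ is exponential and $Q=\mathrm{PD}(0,\theta)$.

Now $H=1$. The same identity with two inserted weights shows that $w(v_1)+w(v_2)$ depends only on $v_1+v_2$, almost everywhere. Thus $w$ is affine, and $\int_0^{1/2}w(v)\,dv/v<\infty$ makes it linear. So $V\sim\mathrm{Beta}(1,\theta)$.

**Step 4: case (a) with $\alpha=0$.** The random parameter $\theta=\lim_{s\to0}\#\{i:P_i>s\}/\log(1/s)$ is a function of $P'$. Given $\theta$, the variables $V$ and $P'$ remain independent, so Step 3 gives $V\sim\mathrm{Beta}(1,\theta)$. As $V$ is independent of $\theta$, the parameter is constant, and Step 3 completes the proof. ∎

### 5.2 Proof of Theorem 2

Fix $\alpha\in(0,1)$.

#### Blends

Let $(D_j)$ be a random probability vector and let $Q_j$ be laws on $\Delta$. Their *blend* is the law of $\bigcup_jD_jP^j$, where the $P^j\sim Q_j$ and the vector $(D_j)$ are independent. Let $\mathrm{Frag}_\theta(Q)$ be the blend of copies of $Q$ with weights $\mathrm{PD}(0,\theta)$. Let $\Pi(a_1,\ldots,a_m;\theta)$ be the $\mathrm{Dirichlet}(a_1,\ldots,a_m,\theta)$ blend of $m$ single weights and $\mathrm{PD}(\alpha,\theta)$.

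We use three known facts.

**(B1)** For a countable mixture, $\mathrm{Frag}_\theta(\sum_j\pi_jQ_j)$ is the $\mathrm{Dirichlet}(\theta\pi_j)_j$ blend of the laws $\mathrm{Frag}_{\theta\pi_j}(Q_j)$. This follows by colouring the jumps of a gamma process.

**(B2)** $\mathrm{Frag}_\theta(\mathrm{PD}(\alpha,0))=\mathrm{PD}(\alpha,\theta)$ for $\theta>0$ (Pitman and Yor, 1997, Proposition 22). With (B1), the $\mathrm{Dirichlet}(\theta_j)_j$ blend of the laws $\mathrm{PD}(\alpha,\theta_j)$ is $\mathrm{PD}(\alpha,\sum_j\theta_j)$.

**(B3)** For $\theta>-\alpha$, the posterior of $\mathrm{PD}(\alpha,\theta)$ given a sample partition with block sizes $n_1,\ldots,n_m$ is $\Pi(n_1-\alpha,\ldots,n_m-\alpha;\theta+m\alpha)$ (Pitman, 1996b, Corollary 20). In particular $\mathrm{PD}(\alpha,\theta)=\Pi(1-\alpha;\theta+\alpha)$.

#### Configurations and thinning

Let $\mathcal Z$ be the set of pairs $z=(\zeta,x)$, where $\zeta>0$ and $x$ is a nonincreasing summable sequence of positive numbers. Give it the topology of $\mathbb R\times\ell^1$. Write
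$$|z|=|x|,\qquad\lambda z=(\lambda^\alpha\zeta,\lambda x),\qquad z+z'=(\zeta+\zeta',x\cup x').$$
Let $\Lambda(dz)=d\zeta\,\mathbf P_\zeta(dx)$, where $\mathbf P_\zeta$ is the Poisson law with intensity $\zeta\rho_\alpha$. Let $\nu$ be the law of $(T^{-\alpha},N/T)$ under $\mathbf P_1$. By scaling,
$$\int F(z)\,\zeta^{-1}\Lambda(dz)=\alpha\int_0^\infty\!\!\int F(tp)\,\nu(dp)\,\frac{dt}t.\tag{8}$$
Under $\nu$ we have $\zeta=\lim_jjx_j^\alpha$ almost surely, so we identify $\nu$ with $\mathrm{PD}(\alpha,0)$. Then $\mathrm{PD}(\alpha,\theta)\propto\zeta^{\theta/\alpha}\nu$.

Give the points $x_i$ independent uniform marks $U_i$. For an interval $I\subset[0,1]$ of length $|I|$, put $z_I=(|I|\zeta,\{x_i:U_i\in I\})$. By Poisson colouring, the convolution of the measures $a\Lambda$ and $b\Lambda$ is $(a*b)\Lambda$, where
$$(a*b)(z)=\zeta\int_0^1E\big[a(z_{[0,q]})\,b(z_{[q,1]})\big]\,dq.\tag{9}$$

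Let $\mathcal C$ be the space of bounded continuous functions on $\mathcal Z$ with $a(\lambda z)=a(z)$, under the supremum norm. Let $\mathcal C_+$ consist of those with a positive infimum. The operators $\Theta_qa(z)=Ea(z_{[0,q]})$ are contractions of $\mathcal C$, and $\Theta_q\Theta_r=\Theta_{qr}$. For $a,f\in\mathcal C$, write $\mathcal Da=f$ if
$$a-\Theta_qa=\int_q^1\Theta_sf\,\frac{ds}s\qquad\text{pointwise, for all }q\in(0,1).$$
Then $q\,\partial_q\Theta_qa=\Theta_q\mathcal Da$, and $\mathcal D$ commutes with averages of the $\Theta_q$.

Put $\nabla_ia(z)=a(z)-a(z\setminus x_i)$. Suppose $a$ is locally Lipschitz and continuously differentiable in $\zeta$, with $\zeta\partial_\zeta a$ and $\sum_i|\nabla_ia|$ bounded. Then
$$\mathcal Da=\zeta\partial_\zeta a+\sum_i\nabla_ia,\tag{10}$$
provided the right side is continuous. To see this, note that the path $s\mapsto z_{[0,s]}$ has a linear drift and summable jumps. So $a(z)-a(z_{[0,q]})$ is the drift integral plus the sum of the jumps at times $U_i>q$. Given $U_i=s$, the $i$th jump has mean $s^{-1}E[\nabla_ia(z_{[0,s]});U_i\le s]$. Taking expectations gives (10).

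Formula (10) can be applied twice to each of the following functions.

*Admissible functions.* Regard an admissible $k$ as the function $k(|z|\zeta^{-1/\alpha})$ in $\mathcal C_+$. At most three points exceed $|z|/4$, and every other point has $|\nabla_ik|\le Cx_i/|z|$. Hence $\sum_i|\nabla_ik|\le C$.

Also $\sum_{i\ne j}|\nabla_i\nabla_jk|\le C$. A pair of points that are both at most $|z|/4$ contributes at most $Cx_ix_j/|z|^2$. For each larger point $x_i$, apply the first bound to $z$ and to $z\setminus x_i$.

Finally, $\zeta\partial_\zeta k$ has the same form as $k$, and
$$\nabla_j\mathcal Dk=\nabla_j(\zeta\partial_\zeta k)+\nabla_jk+\sum_{i\ne j}\nabla_i\nabla_jk.$$
Locally the summands are $O(x_i)$ or $O(x_ix_j)$, which gives the required continuity. So $\mathcal Dk,\mathcal D^2k\in\mathcal C$, with norms controlled by the bounds in the definition of admissibility. The law in Theorem 2 is proportional to $\zeta^{\theta/\alpha}k\,\nu$.

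*Functions of one ranked point.* Let $\Gamma_j(z)=\log(\zeta x_j^{-\alpha})$, and let $\phi$ be smooth and constant outside a compact set. Then
$$\mathcal D\phi(\Gamma_j)=\phi'(\Gamma_j)+j\{\phi(\Gamma_j)-\phi(\Gamma_{j+1})\},\tag{11}$$
so $\mathcal D^2\phi(\Gamma_j)\in\mathcal C$ as well.

#### A convolution estimate

Put $[g]=\sup_{0<d<1}d^{-1/2}\|g-\Theta_{1-d}g\|$, and let $\mathcal H$ be the Banach space of $g\in\mathcal C$ with $[g]<\infty$. The next lemma adapts the classical Hölder estimate for singular integrals to thinning.

**Lemma 2.** *Let $a\in\mathcal C$ satisfy $\|a\|\le1$ and $\|\mathcal Da\|,\|\mathcal D^2a\|\le\epsilon$, where $0<\epsilon\le1/4$. There is a linear operator $M_a$ on $\mathcal H$, depending linearly on $a$ and equal to the identity for $a=1$, such that $a*g=1*(M_ag)$ and*
$$\big|M_ag(z)-E[a(z_{[0,\epsilon]})g(z_{[\epsilon,1]})]\big|\le C\sqrt\epsilon\,(\|g\|+[g]),\tag{12}$$
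$$[M_ag]\le(\|a\|+C\sqrt\epsilon\,)[g]+C\|g\|.\tag{13}$$
*Here $C$ is an absolute constant.*

*Proof.* Fix $z$. For $q+r\le1$ let $G_a(q,r)=E[a(z_I)g(z_J)]$, where $I,J$ are disjoint intervals of lengths $q,r$. Write $G=G_a$ and $K=\partial_qG$. Thinning within $I$ gives
$$K=q^{-1}G_{\mathcal Da},\qquad\partial_qK=q^{-2}(G_{\mathcal D^2a}-G_{\mathcal Da}).$$
Thinning within $J$ gives, for $r'<r$,
$$|G(q,r)-G(q,r')|\le\|a\|\,[g]\sqrt{(r-r')/r}.\tag{14}$$
Consequently, for $i=0,1$,
$$|\partial_q^iK|\le\frac{2\epsilon\|g\|}{q^{1+i}},\qquad|\partial_q^iK(q,r)-\partial_q^iK(q,r')|\le\frac{2\epsilon[g]}{q^{1+i}}\sqrt{\frac{r-r'}r}.\tag{15}$$

*Definition of $M_a$.* For $0<\delta<s\le1$ set
$$F_\delta(s)=G(\delta,s-\delta)+\int_\delta^sK(q,s-q)\,dq.$$
If $s\ge1/2$ and $\delta/2\le\delta'\le\delta\le1/4$, then
$$F_{\delta'}(s)-F_\delta(s)=G(\delta',s-\delta')-G(\delta',s-\delta)+\int_{\delta'}^\delta\{K(q,s-q)-K(q,s-\delta)\}\,dq.$$
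By (14) and (15) this is at most $C[g]\sqrt\delta$ in absolute value. So $F_\delta(s)$ has a limit $F(s)$ as $\delta\to0$, and uniformly in $z$,
$$|F(s)-F_\delta(s)|\le C[g]\sqrt\delta.\tag{16}$$
Define $M_ag(z)=F(1)$. This is a uniform limit of elements of $\mathcal C$. Taking $\delta=\epsilon$ and using (15) and (16) gives (12). For $a=1$ we have $F_\delta(1)=\Theta_{1-\delta}g\to g$.

As functions of $z$, $F_\delta(s)=\Theta_sF_{\delta/s}(1)$. So $F_\delta(s)$ is bounded uniformly in $\delta$ and $s$, and $F(s)=\Theta_sM_ag$ for every $s\in(0,1]$. Fubini's theorem gives
$$\int_\delta^1F_\delta(s)\,ds=\int_0^{1-\delta}G(1-r,r)\,dr.$$
Letting $\delta\to0$ yields $1*(M_ag)=a*g$.

*Proof of (13).* We must bound $d^{-1/2}|F(1)-F(1-d)|$. For $d>1/16$ it is at most $8\|M_ag\|$, and (12) suffices.

Let $d\le1/16$ and $\delta=\epsilon d$. By (16), replacing $F$ with $F_\delta$ costs at most $C\sqrt\epsilon\,[g]\sqrt d$. By (14), the two $G$ terms differ by at most $(\|a\|+C\epsilon)[g]\sqrt d$. It remains to bound
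$$\int_\delta^1K(q,1-q)\,dq-\int_\delta^{1-d}K(q,1-d-q)\,dq.$$

The range $q\in[\delta,d]$ contributes at most $C\epsilon\log(1/\epsilon)[g]\sqrt d$, by (15).

Next consider a range $q\in[\lambda,2\lambda]$, where $\lambda=2^jd\le1/8$ and $j\ge0$. Its contribution is unchanged if $K$ is replaced by $\tilde K(q,r)=K(q,r)-K(q,1-3\lambda)$. For $1-3\lambda\le r\le1-q$, (15) gives
$$|\tilde K|\le C\epsilon[g]\lambda^{-1/2},\qquad|\partial_q\tilde K|\le C\epsilon[g]\lambda^{-3/2}.$$
After a shift of variable, the contribution is
$$\int_\lambda^{2\lambda}\tilde K(q,1-q)\,dq-\int_{\lambda+d}^{2\lambda+d}\tilde K(q-d,1-q)\,dq.$$
Use the bound on $\tilde K$ for the two end intervals of length $d$, and the bound on $\partial_q\tilde K$ for the overlap. The result is at most $C\epsilon[g]\,d\lambda^{-1/2}$ in absolute value. Summing over $j$ gives $C\epsilon[g]\sqrt d$.

The remaining range has $q>1/8$. There the same shift and the first bound in (15) give $C\epsilon d\|g\|$. Adding the estimates proves (13). ∎

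#### The prior as a fragmented Dirichlet process

The equation solved below is an analogue of the convolution equation that characterizes infinitely divisible laws on the half-line (Steutel and van Harn, 2004).

**Lemma 3.** *Let $k\in\mathcal C_+$ with $\mathcal Dk,\mathcal D^2k\in\mathcal C$. For all sufficiently small $c>0$ there is $g\in\mathcal C_+$ with $\int g\,d\nu=1$ such that the law proportional to $\zeta^ck\,\nu$ equals $\mathrm{Frag}_{c\alpha}(g\nu)$. The threshold for $c$ depends only on bounds for $1/\inf k$, $\|k\|$, $\|\mathcal Dk\|$ and $\|\mathcal D^2k\|$.*

*Proof.* Scale $k$ so that $0<\mu\le k\le1$. Let $\xi\sim\mathrm{Beta}(c,1-c)$ and $\xi'\sim\mathrm{Beta}(1+c,1-c)$, and put
$$a=E\Theta_\xi k,\qquad b=E\Theta_{\xi'}k,\qquad\tilde k=b+\mathcal Db.$$
Then $\mu\le a\le1$.

As $c\to0$, the total variation distance between the law of $\xi$ and the density $cq^{c-1}$ tends to zero. Integration by parts gives
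$$\Big\|\int_0^1cq^{c-1}\Theta_q\mathcal Df\,dq\Big\|\le2c\|f\|.$$
Taking $f=k$ and $f=\mathcal Dk$ shows that $\|\mathcal Da\|,\|\mathcal D^2a\|\le\epsilon$ for some $\epsilon=\epsilon(c)>0$ tending to zero.

Since $\partial_q(q\Theta_qf)=\Theta_q(f+\mathcal Df)$, we have $1*\tilde k=\zeta b$. The law of $\xi'$ tends to the uniform law in total variation, so the same identity gives $\|\tilde k-k\|\to0$. Moreover $\|\mathcal D\tilde k\|$, and hence $[\tilde k]$, stays bounded.

*Solving the equation.* Give $\mathcal H$ the norm $\|g\|+\sigma[g]$. Since $\|1-a\|\le1-\mu$, (12) and (13) show that $M_{1-a}$ has operator norm at most $1-\mu/2$, if first $\sigma$ and then $c$ is small enough. So $M_a=\mathrm{Id}-M_{1-a}$ is invertible. The function $g=M_a^{-1}\tilde k$ satisfies $\|g\|+[g]\le C$ uniformly in small $c$, and
$$a*g=\zeta b.\tag{17}$$

*Positivity.* By (12), uniformly in $z$,
$$\tilde k(z)=E\big[k(z_{[0,\epsilon\xi]})\,g(z_{[\epsilon,1]})\big]+o(1),$$
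where $\xi$ is independent of the marks. Given $\xi$, the pairs $(1\{U_i\le\epsilon\xi\},1\{U_i>\epsilon\})$ are independent, and each has correlation at most $\sqrt\xi$ in absolute value. For independent pairs, the maximal correlation between the two sequences is the supremum of the maximal correlations within pairs (Witsenhausen, 1975; infinite sequences follow by $L^2$ approximation). Since $E\sqrt\xi\le\sqrt c$, we obtain
$$\tilde k=\Theta_\epsilon a\cdot\Theta_{1-\epsilon}g+o(1)=ag+o(1)$$
uniformly. Hence $g\ge\mu/2$ for small $c$.

*Identifying the law.* By (9), with $\mathrm B=\Gamma(c)\Gamma(1-c)$,
$$a=\mathrm B^{-1}\,\zeta^{-c}*(\zeta^{c-1}k),\qquad\zeta b=(c\mathrm B)^{-1}\,\zeta^{-c}*(\zeta^ck).$$
Let $f$ be continuous with $0\le f(x)\le Cx$, and write $f(z)=\sum_if(x_i)$. For $s\ge0$ the function $\chi_s(z)=e^{-s\zeta-|z|-f(z)}$ is multiplicative under addition in $\mathcal Z$. Put $L_f(s)=\int\chi_s\zeta^{c-1}k\,d\Lambda$.

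Integrate (17) against $\chi_s\Lambda$ and cancel the finite positive factor $\int\chi_s\zeta^{-c}d\Lambda$. This gives
$$-L_f'(s)=c\,L_f(s)\int\chi_s\,g\,d\Lambda.$$
By scaling and dominated convergence, $s^cL_f(s)\to\int e^{-\zeta}\zeta^{c-1}k\,d\Lambda$ as $s\to\infty$. This limit does not depend on $f$. Integrating over $s$ and using (8), with $\theta=c\alpha$, gives
$$\frac{L_f(0)}{L_0(0)}=\exp\Big\{-\theta\int_0^\infty\!\!\int\big(1-e^{-f(tp)}\big)\,g(p)\,\nu(dp)\,\frac{e^{-t}}t\,dt\Big\}.$$

By (8), the left side is $Ee^{-f(\gamma P)}$, where $P$ has the law proportional to $\zeta^ck\nu$ and $\gamma\sim\mathrm{Gamma}(\theta)$ is independent of $P$. Taking $f(x)=x$ shows that $\int g\,d\nu=1$. The right side is then the Laplace functional of the jumps of a gamma process, each broken independently according to $g\nu$. The two point processes have the same law. Dividing by their total masses proves the lemma. ∎

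#### Decomposing the fragmenting law

Call a law *elementary* if it is the $\mathrm{Beta}(\theta',1-\theta')$ blend of $\mathrm{Frag}_{\theta'}(g'\nu)$ and a law $\Pi(a_1,\ldots,a_m;\theta'')$. Here $0<\theta'\le1/2$, the function $g'\in\mathcal C_+$ is a probability density, $m\ge1$, and $a_1,\ldots,a_m,\theta''>0$.

**Lemma 4.** *If $g\in\mathcal C_+$ and $\int g\,d\nu=1$, then $g\nu$ is a countable mixture of elementary laws.*

*Proof.* It suffices to find, for each $g\in\mathcal C_+$, a function $\beta\in\mathcal C$ such that $\beta\nu$ is a finite positive combination of elementary laws and
$$0\le\beta\le3g,\qquad\int\beta\,d\nu\ge\tfrac12\int g\,d\nu.\tag{18}$$
Indeed, $g-\beta/6$ is then in $\mathcal C_+$ and its integral is at most $11/12$ of that of $g$. Iterating exhausts $g\nu$. In proving (18) we may assume $g\le1$.

*A random split.* Let $0<c\le1/2$ and $\theta'=c\alpha$. Given $z$, choose an index $I$ with probabilities $x_i/|z|$, and independently take $\xi\sim\mathrm{Beta}(c,1-c)$ and the marks. Put
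$$A=\big(\xi\zeta,\ \{x_i:i\ne I,\ U_i\le\xi\}\big).$$
Let $B$ consist of the points not in $A$, and let $y=B/|B|$.

Suppose $z$ has the law proportional to $e^{-|z|}|z|\zeta^{-1}\Lambda$. By (8), its normalization has law $\nu$. By Mecke's formula and Poisson colouring, $x_I$, $A$ and the remainder are independent, with laws proportional to
$$e^{-x}x^{-\alpha}dx,\qquad e^{-|z|}\zeta^{c-1}\Lambda,\qquad e^{-|z|}\zeta^{-c}\Lambda.$$
By (8), their masses are gamma variables with shapes $1-\alpha$, $\theta'$ and $\alpha-\theta'$, independent of their normalizations. The last two normalizations have laws $\mathrm{PD}(\alpha,\theta')$ and $\mathrm{PD}(\alpha,\alpha-\theta')$. Using (B3), we conclude that for $z\sim\nu$ the three variables
$$|A|\sim\mathrm{Beta}(\theta',1-\theta'),\qquad A/|A|\sim\mathrm{PD}(\alpha,\theta'),\qquad y\sim\mathrm{PD}(\alpha,-\theta')\tag{19}$$
are independent.

We take
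$$\beta(z)=E[w(A)\,b(y)\mid z].\tag{20}$$
Here $w\in\mathcal C_+$ satisfies the hypotheses of Lemma 3, and $c$ is below its threshold. The function $b(y)$ is the expectation of a nonnegative function of the partition formed by $n$ draws from $y$. Dominated convergence shows that $\beta\in\mathcal C$. By (19), Lemma 3 and (B3), $\beta\nu$ is a finite positive combination of elementary laws. It remains to choose $w$, $c$ and $b$ so that (18) holds.

*Choice of parameters.* Put $\epsilon=\frac12\inf g$. Make the following choices in order.

1. By Egorov's theorem and inner regularity, choose a compact $\mathcal K\subset\Delta$ on which $jx_j^\alpha$ converges uniformly to a positive limit $S(x)$. Writing $g_0(x)=g(S(x),x)$, require that $\int_{\mathcal K}g_0\,d\nu\ge0.9\int g\,d\nu$. The function $S$ is continuous on $\mathcal K$.

2. By compactness, choose $\eta\in(0,1/2)$ such that, for $|z|=1$ and $x^*\in\mathcal K$,
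$$\|x-x^*\|_\infty\le3\eta,\quad|\log\{\zeta/S(x^*)\}|\le8\eta\quad\Longrightarrow\quad g_0(x^*)\le2g(z).\tag{21}$$
Choose $j_0\ge1/\eta$ such that $|\log\{jx_j^\alpha/S(x)\}|\le\eta$ on $\mathcal K$ for all $j\ge j_0$.

3. Take a large integer $J\ge2j_0$ and set $w=\phi(\Gamma_J-\log J)$. Here $\phi$ is smooth, takes values in $[\epsilon,1]$, equals $1$ on $[-\eta,\eta]$, and equals $\epsilon$ outside $[-2\eta,2\eta]$. By (11), Lemma 3 applies to $w$. Under $\nu$, $e^{\Gamma_J}$ is $\mathrm{Gamma}(J)$, so $\int w\,d\nu\ge0.95$ for large $J$.

4. Take $c$ small. Since $\mathrm{PD}(\alpha,\pm\theta')\to\nu$ in total variation, we may require that
$$\int w\,d\mathrm{PD}(\alpha,\theta')\ge0.9,\qquad\int_{\mathcal K}g_0\,d\mathrm{PD}(\alpha,-\theta')\ge0.8\int g\,d\nu.\tag{22}$$

We impose one more requirement on $J$ and $c$. Fix $z$ with $|z|=1$, and let $M$ be the number of points of $B$ ranked before the $J$th point of $A$. Given $\xi$, $M$ is within $1$ of a negative binomial variable with mean $J(1-\xi)/\xi$ and variance at most $J/\xi^2$. The law of that variable does not depend on $z$. Also $E|A|\le E\xi=c$.

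So if $J$ is large, then $c$ is small, and then $j_1$ is large, the event
$$\Omega=\{\,|\log(\xi M/J)|\le\eta,\ \ |A|\le\eta,\ \ M<j_1\,\}$$
has probability at least $1-\epsilon$ for every such $z$. On $\Omega$ we also have $M\ge j_0$.

Choose $\sigma\in(0,\eta]$ so that $\|y-x^*\|_\infty<\sigma$ with $x^*\in\mathcal K$ implies $|\log(y_j/x_j^*)|\le\eta$ for all $j\le j_1$. Define
$$\psi(y)=\max_{x^*\in\mathcal K}\ g_0(x^*)\big(1-\|y-x^*\|_\infty/\sigma\big)_+.$$
Let $b(y)$ be the expected value of $\psi$ at the ranked empirical frequencies of $n$ draws from $y$. Ranking does not increase $\ell^\infty$ distance, and the empirical frequencies have mean squared $\ell^2$ error at most $1/n$. Hence $\|b-\psi\|\le1/(\sigma\sqrt n)$. Choose $n$ so that this is at most $\epsilon/5$.

*Verification of (18).* Since $\psi\ge g_0$ on $\mathcal K$, (19) and (22) give
$$\int\beta\,d\nu\ge0.9\times0.7\int g\,d\nu.$$

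For the upper bound, fix $z$ with $|z|=1$. Suppose that $\Omega$ occurs, $w(A)>\epsilon$ and $\psi(y)>0$. Let $x^*$ attain the maximum that defines $\psi(y)$. Then
$$\|x-x^*\|_\infty\le2|A|+\sigma\le3\eta.$$
The $J$th point $A_J$ of $A$ lies between $|B|y_{M+1}$ and $|B|y_M$. The choices of $j_0$ and $\sigma$, together with $|B|\ge1-\eta$, give $|\log\{MA_J^\alpha/S(x^*)\}|\le5\eta$. Therefore
$$\log\frac\zeta{S(x^*)}=\{\Gamma_J(A)-\log J\}-\log\frac{\xi M}J+\log\frac{MA_J^\alpha}{S(x^*)}$$
is at most $2\eta+\eta+5\eta$ in absolute value. By (21), $\psi(y)\le g_0(x^*)\le2g(z)$.

In all other cases on $\Omega$ we have $w(A)\psi(y)\le\epsilon\le2g(z)$. Off $\Omega$ we have $w(A)\psi(y)\le1$. Hence
$$\beta(z)\le2g(z)+\epsilon+\epsilon/5\le3g(z).\qquad∎$$

#### Building the tree

A Dirichlet vector with countably many positive parameters of finite sum is generated by independent beta splits along the path $111\cdots$. So are the weights of $\mathrm{PD}(0,\theta)$ in size-biased order. The $j$th weight is delivered to the node $1^{j-1}0$; in the finite case the last weight is delivered to the last node on that path.

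We build trees in rounds. Each *unfinished* node carries a law on $\Delta$. A round replaces every unfinished node by independent beta splits that lead to new unfinished nodes, to completed trees, or to single infinite paths. The blend of the new laws must equal the old law.

Suppose the expected mass of the unfinished nodes tends to zero. Then the limiting tree represents the law at the root. Indeed, after any round, breaking the unfinished masses independently according to their laws gives ranked weights with exactly the root law. These differ in $\ell^1$ from the ranked finished weights by the unfinished mass. The finished weights are atoms of the limiting tree, and their sum increases to one.

First, every $\Pi(a_1,\ldots,a_m;\theta)$ with positive parameters is a Pólya law. By (B2) it is a Dirichlet blend of the laws $\Pi(a_i;\theta/m)$, so we may take $m=1$. By (B2) and (B3), $\Pi(a;\theta)$ is the $\mathrm{Dirichlet}(a,\theta/2,\theta/4,\ldots)$ blend of a single weight and the laws $\Pi(1-\alpha;\alpha+2^{-j}\theta)$, $j\ge1$. Use the splits
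$$V_{1^{j-1}}\sim\mathrm{Beta}(2^{-j}\theta,\ a+2^{-j}\theta).$$
They leave the single weight on the path $111\cdots$, and we repeat the construction at the nodes $1^{j-1}0$. The last parameter never exceeds $\max(\theta,2\alpha)$. Each round therefore finishes an expected fraction of the remaining mass that is bounded away from zero.

Second, $\mathrm{Frag}_\theta(g\nu)$ is a Pólya law for every $\theta>0$ and every probability density $g\in\mathcal C_+$. By Lemma 4 and (B1) it is a Dirichlet blend of laws $\mathrm{Frag}_{\theta\pi_j}(Q_j)$ with $Q_j$ elementary. Each of these is a $\mathrm{PD}(0,\theta\pi_j)$ blend of copies of $Q_j$. Each copy is one beta split between a law $\Pi$, which we complete as above, and a law $\mathrm{Frag}_{\theta'}(g'\nu)$, which we leave unfinished. The unfinished side receives an expected fraction $\theta'\le1/2$. So the expected unfinished mass after $r$ rounds is at most $2^{-r}$.

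In both constructions each round descends at least one level, so every node eventually receives a beta splitting variable. Lemma 3 with $c=\theta/\alpha$ now proves Theorem 2. ∎

### 5.3 Proof of Corollary 2.1

(a) Sums of a positive constant and a nonnegative smooth compactly supported function are admissible. So admissible functions are dense among the nonnegative functions in $L^1$ of the law of $T$. For admissible $k$, $T^{-\theta}k(T)\to k(T)$ in $L^1$ as $\theta\to0$. Convergence of tilts in $L^1$ implies convergence of the laws in total variation. Now apply Theorem 2.

(b) For an integrable tilt $f$, let $\Phi(f)$ be the vector of unnormalized probabilities of the partitions of $\{1,\ldots,n\}$ under $f(T)\mathbf P$. The map $\Phi$ is linear and continuous, with a finite-dimensional range $L$. The images of admissible functions form a convex cone in $L$.

We claim that $\Phi(h)$ is interior to this cone. Otherwise some nonzero linear functional on $L$ is nonnegative on the cone and nonpositive at $\Phi(h)$. Composed with $\Phi$, it has the form $f\mapsto E[\ell(T)f(T)]$ with $\ell$ bounded. By density $\ell\ge0$ almost everywhere. Then $h>0$ forces $\ell=0$, a contradiction.

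Hence $\Phi(h)$ is a strictly positive combination of a basis $\Phi(k_1),\ldots,\Phi(k_r)$ of $L$ with each $k_i$ admissible. For small $\theta$ it follows that
$$\Phi(h)=\Phi\Big(t^{-\theta}\sum_i\lambda_i(\theta)k_i\Big),$$
where the coefficients $\lambda_i(\theta)$ have positive limits as $\theta\to0$. The functions $\sum_i\lambda_i(\theta)k_i$ are admissible with uniform bounds. So Theorem 2 applies to them for all small $\theta$. ∎

### 5.4 Proof of Theorem 3

(a) Under $h(T)\mathbf P$, delete a size-biased point. Let $V$ be its fraction of $T$ and let $N'$ be the remainder. By Mecke's formula, $(V,N')$ has density $F(v,|n|)$ with respect to $dv\,\mathbf P(dn)$, where
$$F(v,t)=\frac{vt}{(1-v)^2}\,\rho\Big(\frac{vt}{1-v}\Big)\,h\Big(\frac t{1-v}\Big).$$
This function is lower semicontinuous on $(0,1)\times(0,\infty)$. It is therefore the increasing limit of its infima over dyadic squares. Taking successive differences writes $F$, off the grid lines, as a countable positive combination of indicators of open rectangles $I_j\times J_j$. The grid lines are null because $T$ has a density.

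So the law of $(V,N')$ is a countable mixture of product laws. In the $j$th, $V$ is uniform on $I_j$ and $N'$ has a tilt proportional to $1_{J_j}$. That tilt is again lower semicontinuous.

Use Bernoulli splits along one path to send all the mass to the $j$th side node with the $j$th mixture probability. At that node make a split that is uniform on $I_j$. Send the left piece down a single path, using splits equal to $0$, and repeat the whole construction on the right piece. All splitting variables are independent. By induction, the successive pieces have the law of the successive size-biased picks from $\mathrm{PK}(\rho,h)$. They therefore sum to one and have the required ranked law.

(b) Suppose there is a lopsided representation. No splitting variable can equal $1$ with positive probability, since there are infinitely many positive weights. After discarding initial variables that vanish almost surely, Lemma 1 applies with $\rho=\rho_\alpha$, $h\propto e^{-\tau t}$ and $\pi_0<1$. For $t\ge1$,
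$$\bar G(t)\le Ce^{-\tau(1+r_0)t}.$$

Choose $m$ so that $\eta:=(1+r_0)(1-2/m)-1$ is positive. For $x\in[\lambda,2\lambda]^m$ with $\lambda\ge1$, we have $|x_{-i}|\ge(1-2/m)|x|$. Dividing (2) by its left side gives
$$1\le Ce^{-\tau\eta|x|}\Big\{1+\sum_ix_i^\alpha\,u(x_i/|x_{-i}|)\Big\}$$
almost everywhere on this cube. Since $u$ is locally integrable, averaging over the cube gives $1\le C\lambda^\alpha e^{-\tau\eta m\lambda}$. This is false for large $\lambda$. ∎
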